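# Iterated alpha shapes and long bars on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson and DePaul showed that the super-level sets of a density estimator $f(x)=\sum_i a_i\max(x\cdot x_i,0)^t$ on the sphere can be replaced by smaller shapes, whose covering numbers do not grow when the data is placed in a larger sphere. We determine how far this reduction can be pushed. Fix $t>1$, let the weights sum to one, and fix a sufficiently small density cutoff. Consider the worst case over all dimensions and point clouds, as $\delta\to0$. Covering their shape at the spacing that corresponds to an error $\delta$ in log-density takes $\exp(\Theta(1/\delta))$ landmarks. The number of persistence bars of length greater than $\delta$ born above the cutoff is much smaller: it is $\delta^{-\Theta(1)}$ for $t\ge2$, and $\exp(\Theta(\delta^{1-2/t}))$ for $1<t<2$. These lower bounds are attained in degree zero, so they apply to the vertex count of any filtered complex with approximately the right barcode. The upper bounds come from applying the transport map repeatedly, and we find the sharp exponent in the covering number of every iterate.

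## 1 Introduction

Let $\mathcal D=\{x_i\}_{i=1}^N\subset S^{d-1}$ be a point cloud, with weights $a_i>0$ summing to one, and let $t>1$. Writing $u_+=\max(u,0)$, we call

$$f(x)=\sum_i a_i\,(x\cdot x_i)_+^t \tag{1.1}$$

an *estimator*. Its topology is recorded by the barcode of the super-level sets $\mathcal X(a)=\{\psi\ge a\}$ of $\psi=\log f$. These sets are expensive to model directly, since their covering numbers grow exponentially with $d$.

In [7], Carlsson and DePaul addressed this using optimal transport, extending the Gaussian construction of [5]; see also [6]. They consider the cost $c(x,y)=-t\log(x\cdot y)$, and the transform $\psi^c(y)=\inf_{x\cdot y>0}(\psi(x)+c(x,y))$. The super-level sets of $\psi^c$ are the *shapes*

$$\mathcal Y(a)=\{y\in S^{d-1}: f(x)\ge e^a(x\cdot y)_+^t\text{ for all }x\in S^{d-1}\}. \tag{1.2}$$

They prove that $\mathcal Y(a)\hookrightarrow\mathcal X(a)$ is a homotopy equivalence, with inverse the transport map $T=\nabla f/|\nabla f|$, where the gradient is taken in $\mathbb R^d$. They also prove that $\mathcal Y(a)$ is unchanged when $\mathcal D$ is embedded in a larger sphere. They then build an alpha complex on landmarks sampled from $\mathcal Y(a)$.

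This removes the dependence on unused dimensions, but it gives no bound for data that is truly high-dimensional. We ask how large $\mathcal Y(a)$ can be in that case, and how much of its size is forced by the topology of $f$.

### 1.1 Long bars and iterated shapes

Write $\tau=e^a\in(0,1]$ for the density cutoff. Let $B(f;a,\delta)$ be the number of bars, in all degrees together, that are born at a level at least $a$ and have length greater than $\delta$. Let $\mathcal N(E,\epsilon)$ denote the covering number. The landmark spacing that goes with an error of order $\delta$ in $\psi$ is $\sqrt\delta$, because the cost is quadratic near the diagonal.

We compare $\mathcal Y(a)$ with the *iterated shapes* $\mathcal Y_k(a)=T^k(\mathcal Y(a))$. These decrease with $k$, and each has $\mathcal X(a)$ as a homotopy retract. Set

$$\Lambda(\delta)=\begin{cases}\delta^{1-2/t}&1<t<2,\\ \log(1/\delta)&t\ge2,\end{cases}\qquad \beta=\min(t-1,1),\qquad \nu_k=1+2\sum_{j=1}^k\beta^j .$$

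**Theorem A.** *For each $t>1$ there is a constant $C$, depending only on $t$, such that the following hold for $0<\tau\le1$ and $0<\delta\le1/2$.*

1. *Every estimator, for any $d$ and $N$, satisfies $B(f;a,\delta)\le\exp(C\tau^{-2/t}\Lambda(\delta))$.*
2. *Suppose that $\tau,\delta\le1/C$, and if $t\ge2$ suppose also that $\delta\le\tau^C$. Then some estimator has at least $\exp(C^{-1}\tau^{-2/t}\Lambda(\delta))$ such bars in degree zero.*
3. *Suppose that $\tau,\delta\le1/C$. Then for every $k\ge0$,*
$$C^{-1}\tau^{-2/t}\delta^{-1/\nu_k}\ \le\ \sup_{d,N,f}\ \log\mathcal N(\mathcal Y_k(a),\sqrt\delta)\ \le\ C(k+1)\,\tau^{-2/t}\delta^{-1/\nu_k}.$$
*The factor $k+1$ can be dropped if $t<2$. For $k=\lceil\log(1/\delta)\rceil$, the supremum is at most $C\tau^{-2/t}\Lambda(\delta)$.*

Thus, for small $\tau$ and $\delta\to0$, the logarithm of each worst case has the order of $\tau^{-2/t}$ times the following entry.

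| | $1<t<2$ | $t\ge2$ |
|---|---|---|
| Covering number of $\mathcal Y(a)$ | $\delta^{-1}$ | $\delta^{-1}$ |
| Covering number of $T(\mathcal Y(a))$ | $\delta^{-1/(2t-1)}$ | $\delta^{-1/3}$ |
| Number of long bars | $\delta^{1-2/t}$ | $\log(1/\delta)$ |

The shape of [7] is therefore far from optimal for every $t>1$, and logarithmically many applications of its own transport map close the gap. No other construction can do better, beyond the constant in the exponent. Indeed, a filtered complex whose barcode is within bottleneck distance $\delta/2$ of that of $\psi$ needs a separate vertex for each bar in item 2. In particular, a polynomial bound in $1/\delta$, uniform over all dimensions, exists exactly when $t\ge2$.

For the upper bounds, we factor $T$ through a linear map with small covering numbers, and a nonlinear map which is Lipschitz for $t\ge2$ but only Hölder for $t<2$. This difference is the source of the transition. We pass from covering numbers to bars of every degree using a cubical complex in a random projection. The examples for $t<2$ are slices of a function whose maxima form the vertices of a box. Those for $t\ge2$ superimpose many small oscillations on an almost constant background.

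### 1.2 Earlier work

General bounds on the number of long bars are due to Cohen-Steiner, Edelsbrunner, Harer and Mileyko [9] for Lipschitz functions, and to Buhovsky et al. [4] for Sobolev functions. Their exponents are proportional to the dimension. Coresets [21] approximate an estimator by one with few data points, but a small point cloud need not have a small barcode. Gaussian sums can have more modes than terms [10], and our example for $t<2$ has exponentially many. We know of no earlier dimension-free count of the long bars of (1.1).

Several ingredients are borrowed.

- The function $f^{1/t}$ is the support function of a one-sided $L_t$ centroid body [18], and the link between this cost and convex bodies appears in [19].
- The map $T$ is a spherical mean shift, and a one-sided version of Boyd's power method [3].
- Covering an iterated image one step at a time is the "smoothing property" method from the theory of attractors [11]; see [12] for a degenerate setting.
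- Random projections were applied to persistence in [22], and combined with cubical grids in [8].
- Counting clusters by excluding a range of distances is familiar from random constraint satisfaction [1].

## 2 Background on covering numbers and barcodes

Throughout, $t>1$ is fixed, and $C$ denotes a positive constant depending only on $t$, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\rho(z)=z/|z|$. The letters $g$ and $G$ denote a standard Gaussian variable and vector. We will use that, in any norm,

$$\Big\|\frac{z}{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\max(\|z\|,\|z'\|)}. \tag{2.1}$$

**Definition 1.** The covering number $\mathcal N(E,\epsilon)$ is the least number of sets of Euclidean diameter at most $\epsilon$ needed to cover $E$.

Homology is taken over any field, and $\mathcal X(b)$ grows as $b$ decreases. Since $f$ is definable in the o-minimal structure $\mathbb R_{\exp}$, the barcode is finite [23, 24].

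**Definition 2.** A bar is *long* if it contains an interval $[b-\delta,b]$ with $b\ge a$. The number of long bars is $B(f;a,\delta)$.

We will use the following known results. The constants in them are absolute.

**(F1) Sudakov's inequality and its dual** [17, §3.3], [20]. For bounded $E\subset\mathbb R^d$ and $\epsilon>0$, we have $\log\mathcal N(E,\epsilon)\le C(\mathbb E\sup_{z\in E}G\cdot z)^2/\epsilon^2$. For any seminorm $\|\cdot\|$ and $\eta>0$, a Euclidean ball of radius $\epsilon$ can be covered by at most $\exp(C\epsilon^2(\mathbb E\|G\|)^2/\eta^2)$ sets of $\|\cdot\|$-diameter at most $\eta$.

**(F2) Dimension reduction and extension** [14, 16]. Any $n$ points of $\mathbb R^d$ admit a map to $\mathbb R^m$, with $1\le m\le C\log(2n)$, which multiplies each distance by a factor in $[1/2,1]$. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

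**(F3) Subquotients** [2]. A submodule or quotient of a pointwise finite-dimensional persistence module has no more bars than the module itself.

**(F4) Euclidean sections** [13, 15]. Let $|u|_1=\sum_j|u_j|$. For $1\le k\le n$ there is a subspace of $\mathbb R^n$, of codimension at most $k$, on which $|u|\le C\sqrt{\log(en/k)/k}\,|u|_1$. Taking $k=\lfloor\gamma n\rfloor$ gives the form we need. For all sufficiently small $\gamma>0$ and all $n\ge1/\gamma$, there is a subspace $E$ of codimension at most $\gamma n$ with
$$|u|_1\ge\gamma\sqrt n\,|u|\qquad(u\in E).$$

**(F5) Hoeffding's inequality.** At most $2^ne^{-n/8}$ points of $\{\pm1\}^n$ lie within Euclidean distance $\sqrt n$ of a given one.

## 3 Iterated alpha shapes

We express the shapes and the transport map in terms of coefficient vectors on the data. We then prove the upper bounds, which form Theorem 1.

### 3.1 The transport map on coefficients

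Give $\mathbb R^N$ the weighted norms $\|F\|_p=(\sum_ia_i|F_i|^p)^{1/p}$, and let $t'=t/(t-1)$. Define

$$(Ax)_i=x\cdot x_i,\qquad A^*w=\sum_ia_iw_ix_i,\qquad J(F)=\big(F_+/\|F_+\|_t\big)^{t-1},$$

where $J$ acts coordinatewise and is defined when $F_+\ne0$. Let $\Omega=\{w\ge0:\|w\|_{t'}\le1\}$. By Hölder's inequality,

$$h(x):=f(x)^{1/t}=\|(Ax)_+\|_t=\max_{w\in\Omega}\,x\cdot A^*w\qquad(x\in\mathbb R^d). \tag{3.1}$$

So $h$ is the support function of the compact convex set $Z=A^*\Omega$, which contains $0$. When $h(x)>0$, the maximum is attained at $w=J(Ax)$, and

$$\nabla h(x)=A^*J(Ax)\in Z,\qquad T(x)=\rho(\nabla h(x)). \tag{3.2}$$

Put $r=\tau^{1/t}=e^{a/t}$. By (1.2), a unit vector $y$ lies in $\mathcal Y(a)$ exactly when $h(x)\ge x\cdot ry$ for all $x$, which means that $ry\in Z$. Hence

$$\mathcal Y(a)=\rho(A^*\Omega(a)),\qquad\text{where}\quad \Omega(a)=\{w\in\Omega:|A^*w|\ge r\}. \tag{3.3}$$

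**Theorem 1.** *Let $f$ be any estimator, let $0<\tau\le1$, and let $0<\delta\le1/2$.*

1. *For all $k\ge0$, we have $\log\mathcal N(\mathcal Y_k(a),\sqrt\delta)\le C(k+1)\tau^{-2/t}\delta^{-1/\nu_k}$, without the factor $k+1$ if $t<2$.*
2. *For $k=\lceil\log(1/\delta)\rceil$, we have $\log\mathcal N(\mathcal Y_k(a),\sqrt\delta)\le C\tau^{-2/t}\Lambda(\delta)$.*
3. *We have $B(f;a,\delta)\le\exp(C\tau^{-2/t}\Lambda(\delta))$.*

### 3.2 Proof of Theorem 1

The first lemma collects the facts we need from [7], with proofs in the present notation.

**Lemma 1.** *The following hold at every level $a$.*

1. *We have $T(\mathcal X(a))\subset\mathcal Y(a)\subset\mathcal X(a)$, and $T:\mathcal X(a)\to\mathcal X(a)$ is homotopic to the identity.*
2. *If $y\in\mathcal Y(a)$, $0<\delta\le1/2$ and $|z-y|^2\le\delta/t$, then $\rho(z)\in\mathcal X(a-\delta)$.*

*Proof.* Taking $x=y$ in (1.2) gives $\mathcal Y(a)\subset\mathcal X(a)$. For $x\in\mathcal X(a)$, let $z=\nabla h(x)\in Z$. Then $|z|\ge x\cdot z=h(x)\ge r$, so $T(x)\in\mathcal Y(a)$. For $0\le s\le1$, the point $x_s=(1-s)x+sT(x)$ satisfies $|x_s|\le1$ and $h(x_s)\ge x_s\cdot z\ge r$. So $\rho(x_s)$ is a homotopy inside $\mathcal X(a)$.

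For item 2, we have $\rho(z)\cdot y\ge(1-\delta/t)^{1/2}\ge e^{-\delta/t}$. Now apply (1.2). ∎

**Remark 1.** By item 1, the composite of $T^{k+1}:\mathcal X(a)\to\mathcal Y_k(a)$ with the inclusion is homotopic to the identity. This is the homotopy retraction mentioned in the introduction.

**Lemma 2.** *Let $W\subset\mathbb R^N$ have $\|\cdot\|_{t'}$-diameter at most $\sigma$, and let $\epsilon,\eta>0$.*

1. *We have $\log\mathcal N(A^*W,\epsilon)\le C\sigma^2/\epsilon^2$.*
2. *The set $AA^*W$ can be covered by at most $\exp(C\sigma/\eta)$ sets of $\|\cdot\|_t$-diameter at most $\eta$.*

*Proof.* The $x_i$ are unit vectors and the weights sum to one, so

$$\mathbb E\|AG\|_t\le(\mathbb E|g|^t)^{1/t}\le C.$$

For $w,w_0\in W$, Hölder's inequality gives $G\cdot A^*(w-w_0)\le\sigma\|AG\|_t$. Item 1 then follows from (F1).

For item 2, apply the second half of (F1), with the seminorm $\|A\,\cdot\,\|_t$, to each piece of the cover from item 1. The logarithm of the total number of pieces is at most $C(\sigma^2/\epsilon^2+\epsilon^2/\eta^2)$. Take $\epsilon^2=\sigma\eta$. ∎

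For $w\in\Omega(a)$, equation (3.1) gives

$$\|(AA^*w)_+\|_t=h(A^*w)\ge|A^*w|^2\ge r^2. \tag{3.4}$$

We may therefore define $\Phi(w)=J(AA^*w)$. If $y=\rho(A^*w)$, then $A^*\Phi(w)=\nabla h(y)$, which has norm at least $r$ because $y\in\mathcal X(a)$. So $\Phi$ maps $\Omega(a)$ to itself, and

$$\mathcal Y_k(a)=\rho\big(A^*\Phi^k(\Omega(a))\big). \tag{3.5}$$

**Lemma 3.** *There is a constant $C_0\ge1$, depending only on $t$, with the following property. If $W\subset\Omega(a)$ has $\|\cdot\|_{t'}$-diameter at most $\sigma$, and $M>0$, then $\Phi(W)$ is a union of at most $\exp(Cr^{-2}M)$ sets of $\|\cdot\|_{t'}$-diameter at most $C_0(\sigma/M)^\beta$.*

*Proof.* Let $u,u'\ge0$ be unit vectors for $\|\cdot\|_t$. We first check the standard estimate for the Mazur map,

$$\|u^{t-1}-u'^{\,t-1}\|_{t'}\le C\|u-u'\|_t^\beta. \tag{3.6}$$

For $t\le2$, it follows from $|u_i^{t-1}-u_i'^{\,t-1}|\le|u_i-u_i'|^{t-1}$. For $t>2$, use
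$$|u_i^{t-1}-u_i'^{\,t-1}|\le(t-1)\max(u_i,u_i')^{t-2}|u_i-u_i'|,$$
together with Hölder's inequality for $1/t'=(t-2)/t+1/t$.

Combining (2.1), (3.4) and (3.6), we obtain

$$\|J(F)-J(F')\|_{t'}\le C\big(\|F-F'\|_t/r^2\big)^\beta\qquad(F,F'\in AA^*W).$$

Now apply item 2 of Lemma 2 with $\eta=r^2\sigma/M$. ∎

The next lemma converts a cover into a bound on bars of every degree. We use cubes because a nerve could have exponentially more simplices than vertices.

**Lemma 4.** *Let $k\ge0$, $0<\delta\le1/2$ and $\epsilon=\frac14\sqrt{\delta/t}$, and let $n=\mathcal N(\mathcal Y_k(a),\epsilon)$. There is a cubical complex with at most $(2n)^C$ cells, filtered by subcomplexes $K(b)$ for $b\ge a$, with maps*

$$\mathcal X(b)\to K(b)\to\mathcal X(b-\delta).$$

*These maps commute with the inclusions, and their composite is homotopic to the inclusion. Consequently, $B(f;a,\delta)\le(2n)^C$.*

*Proof.* We may assume that $\mathcal X(a)$ is nonempty. Cover $\mathcal Y_k(a)$ by closed sets $E_1,\dots,E_n$ of diameter at most $\epsilon$. Let $z_j$ maximize $\psi$ on the compact set $\{x\in\mathcal X(a):T^{k+1}(x)\in E_j\}$, discarding $j$ if this set is empty. Put $b_j=\psi(z_j)$ and $y_j=T^{k+1}(z_j)$. Then $y_j\in\mathcal Y(b_j)$ by Lemma 1. Moreover, for every $b\ge a$ and $x\in\mathcal X(b)$, there is a $j$ with

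$$b_j\ge b,\qquad|T^{k+1}(x)-y_j|\le\epsilon. \tag{3.7}$$

By (F2), for some $m\le C\log(2n)$ there are a 1-Lipschitz map $p:\mathbb R^d\to\mathbb R^m$ and a 2-Lipschitz map $q:\mathbb R^m\to\mathbb R^d$ with $q(p(y_j))=y_j$ for all $j$. Tile $\mathbb R^m$ by a grid of closed cubes of side $\epsilon/\sqrt m$. Let $K_j$ be the union of the cubes meeting the closed ball of radius $\epsilon$ about $p(y_j)$, and set

$$K(b)=\bigcup_{b_j\ge b}K_j.$$

Each $K_j$ lies in the ball of radius $2\epsilon$ about $p(y_j)$, whose volume is at most $(2\epsilon)^m(2\pi e/m)^{m/2}$. So $K_j$ consists of at most $9^m$ cubes, each having $3^m$ faces. The total number of cells is at most $27^mn\le(2n)^C$.

By (3.7), the map $p\circ T^{k+1}$ sends $\mathcal X(b)$ into $K(b)$. The set $q(K_j)$ lies within $4\epsilon$ of $y_j$, so $\rho\circ q$ sends $K(b)$ into $\mathcal X(b-\delta)$ by item 2 of Lemma 1. For $x$ and $j$ as in (3.7), the whole segment from $T^{k+1}(x)$ to $q(p(T^{k+1}(x)))$ lies within $4\epsilon$ of $y_j$. Normalizing these segments gives a homotopy in $\mathcal X(b-\delta)$ from the composite to $T^{k+1}$, which is in turn homotopic to the inclusion.

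Finally, consider the persistence module formed by the images of $H_*(\mathcal X(b))\to H_*(\mathcal X(b-\delta))$, for $b\ge a$. It has one bar for each long bar of $\psi$. We have shown that it is a subquotient of the module $H_*(K(b))$, which has at most one bar for each cell. The last claim follows from (F3). ∎

*Proof of Theorem 1.* The set $\Omega(a)$ has $\|\cdot\|_{t'}$-diameter at most $\sigma_0=2$. Apply Lemma 3 to every piece $k$ times in succession, with parameters $M_1,\dots,M_k$. This covers $\Phi^k(\Omega(a))$ by at most $\exp(Cr^{-2}\sum_jM_j)$ subsets of $\Omega(a)$ of diameter at most $\sigma_k$, where

$$\sigma_j=C_0(\sigma_{j-1}/M_j)^\beta.$$

Now apply item 1 of Lemma 2 to each piece, with $\epsilon=r\sqrt\delta/2$. By (2.1) and (3.5),

$$\log\mathcal N(\mathcal Y_k(a),\sqrt\delta)\le Cr^{-2}\Big(\sum_{j=1}^kM_j+\sigma_k^2/\delta\Big). \tag{3.8}$$

Put $M=\delta^{-1/\nu_k}$. If $t\ge2$, take every $M_j=C_0M$. Then $\sigma_k=2M^{-k}$, and so $\sigma_k^2/\delta=4M$. If $t<2$, take $M_j=2^{j-k}M$, so that $\sum_jM_j\le2M$. Since $\sum_i(i+1)\beta^i$ converges, solving the recursion gives

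$$\log\sigma_k\le C-(\beta+\dots+\beta^k)\log M,$$

and so $\sigma_k^2/\delta\le CM$. As $r^{-2}=\tau^{-2/t}$, item 1 follows from (3.8) in both cases.

Next let $k=\lceil\log(1/\delta)\rceil$. For $t\ge2$, we have $\delta^{-1/\nu_k}\le\sqrt e$ and $k+1\le C\log(1/\delta)$. For $t<2$, the numbers $\nu_k\ge1$ increase to $t/(2-t)$ with error at most $C\beta^k$. Therefore

$$\delta^{-1/\nu_k}\le\delta^{1-2/t}\exp(Ck\beta^k)\le C\delta^{1-2/t}.$$

This proves item 2. Item 3 follows from Lemma 4, together with item 2 applied to $\delta/(16t)$. ∎

## 4 Extremal point clouds

We now construct examples matching Theorem 1. In this section the data points are not named, and $x_0,\dots,x_n$ denote the coordinates of $x\in\mathbb R^{n+1}$.

**Theorem 2.** *There is a constant $C$, depending only on $t$, such that the following hold for $\tau,\delta\le1/C$.*

1. *For each $k\ge0$, some estimator satisfies $\log\mathcal N(\mathcal Y_k(a),\sqrt\delta)\ge C^{-1}\tau^{-2/t}\delta^{-1/\nu_k}$.*
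2. *If $t<2$, some estimator has at least $\exp(C^{-1}\tau^{-2/t}\delta^{1-2/t})$ long bars in degree zero.*
3. *If $t\ge2$ and $\delta\le\tau^C$, some estimator has at least $\exp(C^{-1}\tau^{-2/t}\log(1/\delta))$ long bars in degree zero.*

Theorems 1 and 2 together give Theorem A.

### 4.1 Continuous mixtures

By a *mixture* we mean a function

$$F(x)=\int(x\cdot z)_+^t\,d\mu(z),$$

where $\mu$ is a positive measure on Euclidean space whose *mass* $m=\int|z|^td\mu$ is finite and nonzero. The function $F/m$ is a uniform limit of estimators on the sphere, and the gradients converge uniformly as well. To see this, push $|z|^t\mu/m$ forward by $\rho$, partition the sphere into small pieces, and concentrate the measure of each piece at one point.

A nonzero restriction of a mixture to a subspace is again a mixture, of no larger mass, obtained by projecting $\mu$. Also, with $\kappa=\mathbb E\,g_+^t$, the centered Gaussian measure of covariance $\Sigma$, divided by $\kappa$, gives the mixture

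$$(x^{\mathsf T}\Sigma x)^{t/2},\qquad\text{of mass at most }C(\operatorname{tr}\Sigma)^{t/2}. \tag{4.1}$$

**Lemma 5.** *Let $F$ be a mixture of mass $m$, and let $\ell_0,\ell_1>0$ satisfy $\ell_1>e^\delta\ell_0$ and $\ell_1>\tau m$. Suppose that $\{F\ge\ell_1\}$ meets at least $R$ path components of $\{F\ge\ell_0\}$, both sets being taken in the sphere. Then some estimator has at least $R$ long bars in degree zero.*

*Proof.* Choose $b$ with $\ell_1/m>e^b>\max(\tau,e^\delta\ell_0/m)$. If $f$ is close enough to $F/m$, then

$$\{F\ge\ell_1\}\subset\mathcal X(b)\subset\mathcal X(b-\delta)\subset\{F\ge\ell_0\}.$$

So the map $H_0(\mathcal X(b))\to H_0(\mathcal X(b-\delta))$ has rank at least $R$. ∎

### 4.2 Large shapes

*Proof of Theorem 2, item 1.* Let $q=1+\beta=\min(t,2)$ and $s=(4\delta)^{1/\nu_k}<1$. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^n$, and define

$$F(x)=\big(|x_0|^q+(\sqrt s\,|x'|)^q\big)^{t/q}. \tag{4.2}$$

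This is one function of the form (4.1) when $t\ge2$, and a sum of two when $t<2$. It is therefore a mixture, of mass $m\le C(1+sn)^{t/2}$.

For $\zeta>0$ and a unit vector $\omega\in\mathbb R^n$, the map $T_F=\rho(\nabla F)$ acts by

$$\rho(1,\zeta\omega)\mapsto\rho(1,s^{q/2}\zeta^\beta\omega).$$

Start from $x_\omega=\rho(1,s^{-1/2}\omega)$. Since $\nu_0=1$ and $\nu_k=q+\beta\nu_{k-1}$, we obtain

$$T_F^{k+1}(x_\omega)=\rho(1,s^{\nu_k/2}\omega)=\rho(1,2\sqrt\delta\,\omega). \tag{4.3}$$

We also have $\nabla(F^{1/t})(x_\omega)=2^{-\beta/q}(1,\sqrt s\,\omega)$, which has norm at least $2^{-1/2}$. Take $n=\lfloor r^{-2}/(C_1s)\rfloor$, where $C_1$ is a large constant, and assume that $\tau$ is so small that $r^{-2}\ge C_1$. Then $n\ge1$ and $1+sn\le2r^{-2}/C_1$, so that

$$|\nabla(F/m)^{1/t}(x_\omega)|\ge C^{-1}(1+sn)^{-1/2}>r. \tag{4.4}$$

By (F5) and a greedy choice, there are at least $e^{n/8}$ unit vectors $\omega$ with pairwise distances greater than 1. The corresponding points (4.3) have pairwise distances greater than $\sqrt\delta$.

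Since $F>0$ on the sphere, the transport maps of estimators approaching $F/m$ converge uniformly to $T_F$. So this strict separation and (4.4) both persist for a close enough estimator $f$. For that estimator, $T(x_\omega)\in\mathcal Y(a)$ by (3.2) and (3.3), and hence $T^{k+1}(x_\omega)\in\mathcal Y_k(a)$. We conclude that

$$\log\mathcal N(\mathcal Y_k(a),\sqrt\delta)\ge n/8\ge C^{-1}r^{-2}\delta^{-1/\nu_k}.\qquad∎$$

### 4.3 Many modes for $t<2$

Let $0<p\le1/2$, and put $p_0=1-p$ and $p_1=\dots=p_n=p/n$. The $2n+2$ points $\pm e_j$, with weights $p_j^{1-t/2}$, give the mixture

$$F(x)=\sum_{j=0}^np_j^{1-t/2}|x_j|^t,\qquad m\le2+2n^{t/2}p^{1-t/2}. \tag{4.5}$$

Let $Q\subset S^n$ be the set of points $(\pm\sqrt{p_0},\dots,\pm\sqrt{p_n})$.

**Lemma 6.** *For $1<t<2$ and $x\in S^n$, we have*

$$(1-t/2)\operatorname{dist}(x,Q)^2\le1-F(x)\le\operatorname{dist}(x,Q)^2.$$

*Proof.* Let $\varphi(u)=1-\frac t2+\frac t2u^2-u^t$ for $u\ge0$. Then

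$$1-F(x)=\sum_jp_j\,\varphi\big(|x_j|/\sqrt{p_j}\big).$$

We have $\varphi(1)=\varphi'(1)=0$, and $\varphi''$ is increasing. By Taylor's formula with integral remainder, $\varphi(u)/(u-1)^2$ is increasing. It equals $1-t/2$ at zero, and tends to $t/2<1$ at infinity. The claim follows, since $\operatorname{dist}(x,Q)^2=\sum_j(|x_j|-\sqrt{p_j})^2$. ∎

So $F$ has a maximum at each point of $Q$, but neighboring maxima are separated by valleys of depth only about $p/n$. We deepen the valleys to order $p$ by restricting to a subspace. The subspace will pass close to exponentially many points of $Q$, while avoiding the routes between them.

**Lemma 7.** *For $1<t<2$, there are constants $\eta\in(0,1/4)$ and $n_0$, depending only on $t$, with the following property. For $n\ge n_0$ and $0<p\le1/2$, there is a subspace $V\subset\mathbb R^{n+1}$ such that, within $V\cap S^n$, the set $\{F\ge1-4\eta^2p\}$ meets at least $e^{n/16}$ path components of $\{F\ge1-8\eta^2p\}$.*

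*Proof.* For $0<\gamma<1$, set

$$\xi=\gamma^2/12,\qquad\eta=\xi\sqrt{(1-t/2)/72}.$$

Fix $\gamma$ small enough that (F4) applies and $\gamma\log(5/\eta)\le1/16$. For $n\ge n_0=1/\gamma$, let $E\subset\mathbb R^n$ be the subspace from (F4).

The projection of $\{\pm1\}^n$ to $E^\perp$ lies in a ball of radius $\sqrt n$ and dimension at most $\gamma n$. By comparing volumes, this ball is covered by at most $(5/\eta)^{\gamma n}\le e^{n/16}$ sets of diameter at most $\eta\sqrt n$. Hence there are a set $\mathcal C\subset\{\pm1\}^n$ with $\#\mathcal C\ge2^ne^{-n/16}$, and a translate $E'$ of $E$, such that each $v\in\mathcal C$ is within $\eta\sqrt n$ of some $u_v\in E'$.

Define $\iota(u)=(\sqrt{1-p},\sqrt{p/n}\,u)$. This map scales distances by $\sqrt{p/n}$, and it carries $\{\pm1\}^n$ onto the half of $Q$ with $x_0>0$. Let $V$ be the linear span of $\iota(E')$. For $v\in\mathcal C$, the point $x^v=\rho(\iota(u_v))\in V$ is within $2\eta\sqrt p$ of $\iota(v)$, by (2.1). So $F(x^v)\ge1-4\eta^2p$ by Lemma 6.

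Now let $x\in V\cap S^n$ satisfy $F(x)\ge1-8\eta^2p$. By Lemma 6, it is within $\xi\sqrt p/3$ of $Q$. In particular $|x_0|\ge1/2$, so the sign of $x_0$ is constant along paths of such points. Suppose that $x_0>0$, and define $u(x)\in E'$ by

$$\iota(u(x))=\sqrt{1-p}\;x/x_0.$$

Then $|\iota(u(x))-x|=|\sqrt{1-p}-x_0|/x_0\le2\xi\sqrt p/3$. It follows that $u(x)$ is within $\xi\sqrt n$ of $\{\pm1\}^n$.

Take any $u,u'\in E'$ lying within $\xi\sqrt n$ of points $v,v'\in\{\pm1\}^n$, and write $|u-u'|=s\sqrt n$. Using (F4) and the identity $|v-v'|_1=\frac12|v-v'|^2$, we get

$$\gamma sn\le|u-u'|_1\le\tfrac12|v-v'|^2+2\xi n\le\big(s^2+4\xi^2+2\xi\big)n.$$

This fails at $s=\gamma/2$, because $4\xi^2+2\xi<\gamma^2/4$. So along any path in $V\cap S^n\cap\{F\ge1-8\eta^2p\}$ starting at $x^v$, the continuous function $|u(x)-u_v|$ stays below $\gamma\sqrt n/2$.

Therefore, if $x^v$ and $x^{v'}$ lie in the same path component, then $|v-v'|\le(\gamma/2+2\eta)\sqrt n\le\sqrt n$. By (F5), each component accounts for at most $2^ne^{-n/8}$ elements of $\mathcal C$. So at least $e^{n/16}$ components are needed. ∎

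*Proof of Theorem 2, item 2.* Let $\tau\le1/8$, and set

$$p=\frac{\delta}{4\eta^2},\qquad n=\big\lfloor(8\tau)^{-2/t}p^{1-2/t}\big\rfloor.$$

For $\delta\le1/C$, we have $p\le1/2$ and $n\ge n_0$. By (4.5), the mass of $F$, and hence of $F|_V$, is at most $2+1/(4\tau)\le1/(2\tau)$.

The levels $\ell_1=1-\delta$ and $\ell_0=1-2\delta$ satisfy $\ell_1>e^\delta\ell_0$ and $\ell_1>1/2$. Lemmas 5 and 7 now give at least $e^{n/16}$ long bars in degree zero, and $n\ge C^{-1}\tau^{-2/t}\delta^{1-2/t}$. ∎

**Remark 2.** Here $F|_V$ is already a finite sum, so no approximation is needed. The example has at most $2n+2$ data points, and at least $e^{n/16}$ long bars.

### 4.4 Many modes for $t\ge2$

For $1\le j\le n$, use polar coordinates $(x_0,x_j)=\sqrt{P_j}\,(\cos\theta_j,\sin\theta_j)$, and put $R_j=|x|^2-P_j$. We will place an oscillating measure on the unit circle of each of these $n$ planes. The circles also contribute a smooth background, which would drown the oscillations unless it is cancelled.

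First consider one circle. For an integer $L\ge0$, the beta integral [25, §5.12] gives

$$\alpha_L:=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos^t\theta\,\cos L\theta\,d\theta=\frac{\Gamma(t+1)}{2^{t+1}\,\Gamma(1+\frac{t+L}2)\,\Gamma(1+\frac{t-L}2)}.$$

By the reflection formula and Stirling's formula, $|\alpha_L|\ge C^{-1}L^{-t-1}|\sin(\pi(L-t)/2)|$ for large $L$. Call $L$ *admissible* if this sine has absolute value at least $1/2$. Of any two consecutive integers, at least one is admissible.

Put $\omega=|\alpha_L|/\alpha_0\le1$. On the unit circle of the $(x_0,x_j)$-plane, take the positive measure $(1\pm\cos L\phi)\,d\phi/(2\pi\alpha_0)$, where the sign is that of $\alpha_L$. For $L\ge1$ it has mass $1/\alpha_0$, and it gives the mixture

$$P_j^{t/2}\,(1+\omega\cos L\theta_j). \tag{4.6}$$

For large admissible $L$, we have $\omega\ge C^{-1}L^{-t-1}$.

**Lemma 8.** *Let $t\ge2$, $D=\lceil2t\rceil+1$ and $n\ge2$. There are functions $\tilde P_1,\dots,\tilde P_n$, and a number $\eta$ with $C^{-1}n^{-D}\le\eta\le1/(2n)$, such that:*

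1. *the function $|x|^t-\eta\sum_j\tilde P_j$ is a mixture of mass at most $Cn^{t/2}$;*
2. *at points of $S^n$ where $R_j\le1/2$, we have $|\tilde P_j-P_j^{t/2}|\le CR_j^D$.*

*Proof.* Let $\mu_{j,\epsilon}$ be the centered Gaussian measure with independent coordinates, of variance 1 in positions $0$ and $j$, and variance $\epsilon$ in the others. By (4.1), the measure $\mu_{j,\epsilon}/\kappa$ gives the mixture $(P_j+\epsilon R_j)^{t/2}$. Let $\mu$ be the standard Gaussian measure. Comparing densities, for $1-1/n\le\epsilon\le1$ we have

$$\mu_{j,\epsilon}\le\epsilon^{-(n-1)/2}\mu\le\sqrt e\,\mu. \tag{4.7}$$

We extrapolate from this range to $\epsilon=0$. Take the nodes $\epsilon_l=1-l/(Dn)$ for $0\le l<D$, and the Lagrange weights $\lambda_l=\prod_{i\ne l}\epsilon_i/(\epsilon_i-\epsilon_l)$. These weights sum to one, and $S=\sum_l|\lambda_l|$ satisfies $1\le S\le Cn^{D-1}$. Define

$$\tilde P_j=\sum_l\lambda_l\,(P_j+\epsilon_lR_j)^{t/2},\qquad\eta=\frac1{2nS}.$$

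By (4.7), the measure $\mu-\eta\sum_{j,l}\lambda_l\mu_{j,\epsilon_l}$ is positive and at most $2\mu$. This proves item 1.

At the points in item 2, we have $1/2\le P_j+\epsilon R_j\le1$ for all $\epsilon\in[0,1]$. So the $D$-th derivative of $(P_j+\epsilon R_j)^{t/2}$ in $\epsilon$ has absolute value at most $CR_j^D$. Item 2 follows from the remainder formula for polynomial interpolation. ∎

*Proof of Theorem 2, item 3.* Let $n\ge2$, and let $L\ge n^4$ be admissible and larger than a constant depending only on $t$. By (4.6) and Lemma 8,

$$F=|x|^t+\eta\sum_{j=1}^n\Big(P_j^{t/2}(1+\omega\cos L\theta_j)-\tilde P_j\Big)$$

is a mixture of mass $m\le Cn^{t/2}$.

The angles $\theta_j=\arctan(x_j/x_0)$ are coordinates on the hemisphere $x_0>0$. Let $U$ be the region where $|\theta_j|\le L^{-1/2}$ for all $j$. On $U$ we have

$$R_j\le\sum_i\tan^2\theta_i\le4n/L,\qquad0\le1-P_j^{t/2}\le Cn/L.$$

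Using item 2 of Lemma 8, and then $n\le L^{1/4}$, $\omega\ge C^{-1}L^{-t-1}$ and $D\ge2t+1$, we find that on $U$,

$$\Big|F-1-\eta\omega\sum_j\cos L\theta_j\Big|\le C\eta n\Big((n/L)^D+\omega n/L\Big)\le C\eta\omega L^{-1/2}\le\frac{\eta\omega}4. \tag{4.8}$$

For each integer vector $(k_1,\dots,k_n)$ with all $|k_j|\le\sqrt L/(4\pi)$, consider the box defined by $|L\theta_j-2\pi k_j|\le\pi$ for all $j$. There are at least $L^{n/4}$ of these boxes. They lie in $U$, and their interiors are disjoint.

The sum $\sum_j\cos L\theta_j$ equals $n$ at the center of a box, and is at most $n-2$ on its boundary. Put

$$\ell_1=1+\eta\omega(n-\tfrac14),\qquad\ell_0=1+\eta\omega(n-1).$$

By (4.8), we have $F\ge\ell_1$ at the centers and $F<\ell_0$ on the boundaries. So the centers lie in distinct path components of $\{F\ge\ell_0\}$. Since $1\le\ell_1\le2$ and $D/4+t+1<D$, we also have

$$\log(\ell_1/\ell_0)\ge\tfrac38\eta\omega\ge C^{-1}L^{-D/4-t-1}>L^{-D}.$$

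It remains to choose $n$ and $L$. Take $n=\lfloor\tau^{-2/t}/C_1\rfloor$, with $C_1\ge1$ so large that $m<1/\tau$. Take an admissible $L$ in the interval $[\delta^{-1/D}-2,\ \delta^{-1/D}]$, so that $L^{-D}\ge\delta$. If $\tau\le1/C$ and $\delta\le\tau^{5D}$, then $n\ge2$ and $L\ge\tau^{-4}\ge n^4$, and $L$ is as large as required.

Lemma 5 now gives at least $L^{n/4}$ long bars in degree zero, and

$$\tfrac n4\log L\ge C^{-1}\tau^{-2/t}\log(1/\delta).\qquad∎$$

## 5 Application to landmark selection

### 5.1 The sampling algorithm

The algorithm of [7] draws points from the density $f$, applies $T$ once, and keeps the images that lie in $\mathcal Y(a)$. It then thins them greedily to a prescribed spacing $\epsilon$.

For small $\tau$ and $\epsilon$, run it on the estimator of Section 4.2 with $k=0$ and $\delta=4\epsilon^2$. The points $T(x_\omega)$ are more than $2\epsilon$ apart, and by (4.4), $T$ maps a neighborhood of each $x_\omega$ into $\mathcal Y(a)$. With probability tending to one as the number of samples grows, the algorithm therefore returns at least $\exp(C^{-1}\tau^{-2/t}\epsilon^{-2})$ vertices. This happens even though, for $t\ge2$, the mixture (4.2) has only two local maxima.

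Suppose instead that each retained sample is moved by $T^k$ before thinning. The vertices then form an $\epsilon$-separated subset of $\mathcal Y_k(a)$, so Theorem 1 bounds their number for every sample size. For $t\ge2$, which includes the value $t\approx11$ used in [7], one extra step lowers the worst-case power $\epsilon^{-2}$ in the exponent to $\epsilon^{-2/3}$. About $2\log(1/\epsilon)$ steps leave at most $\epsilon^{-C\tau^{-2/t}}$ vertices.

### 5.2 Further extensions

Three questions are left open. First, for $t\ge2$ our lower bound on bars requires $\delta\le\tau^C$, and we do not know the true order when $\delta$ is fixed and $\tau\to0$. Second, we have not tracked the dependence of the constants on $t$, either near the transition or as $t\to\infty$. Third, the complex in Lemma 4 carries every long bar of $\psi$, but it may have additional bars of its own. We have not shown that an alpha complex on the smaller vertex set has the correct barcode, and it would be useful to find a choice of radii for which it does.

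## References

[1] D. Achlioptas and F. Ricci-Tersenghi. On the solution-space geometry of random constraint satisfaction problems. *Proc. STOC*, 2006.

[2] U. Bauer and M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *J. Comput. Geom.* 6(2), 2015.

[3] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.* 9, 1974.

[4] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.

[5] E. Carlsson and J. Carlsson. Alpha shapes in kernel density estimation. arXiv:2303.12213.

[6] E. Carlsson and J. Carlsson. Transport based embeddings with topological guarantees. arXiv:2608.23762.

[7] E. Carlsson and G. DePaul. Alpha shapes and optimal transport on the sphere. arXiv:2412.04286.

[8] A. Choudhary, M. Kerber and S. Raghvendra. Improved approximate Rips filtrations with shifted integer lattices and cubical complexes. arXiv:2105.05151.

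[9] D. Cohen-Steiner, H. Edelsbrunner, J. Harer and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10, 2010.

[10] H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* 49, 2013.

[11] M. Efendiev, A. Miranville and S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. *C. R. Acad. Sci. Paris* 330, 2000.

[12] M. Efendiev and S. Zelik. Finite- and infinite-dimensional attractors for porous media equations. *Proc. London Math. Soc.* 96, 2008.

[13] A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.

[14] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[15] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

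[16] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[18] E. Lutwak and G. Zhang. Blaschke–Santaló inequalities. *J. Differential Geom.* 47, 1997.

[19] V. Oliker. Embedding $S^n$ into $\mathbb R^{n+1}$ with given integral Gauss curvature and optimal mass transport on $S^n$. *Adv. Math.* 213, 2007.

[20] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 1986.

[21] J. M. Phillips, B. Wang and Y. Zheng. Geometric inference on kernel density estimates. *Proc. SoCG*, 2015.

[22] D. R. Sheehy. The persistent homology of distance functions under random projection. *Proc. SoCG*, 2014.

[23] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

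[24] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[25] *NIST Digital Library of Mathematical Functions.* https://dlmf.nist.gov.
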